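# On the Number of Transfers Required by On-Line Ordinal Optimization for Stochastic Discrete Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In [2], an on-line ordinal algorithm for discrete resource allocation was shown to converge exponentially fast for regenerative systems, with constants that depend on the system. We ask what can be guaranteed uniformly over systems when effort is counted in resource transfers. There are $K$ resources and $N$ users with strictly convex mean costs. The sample marginal costs lie in $[0,1]$ and form a stationary ergodic sequence unaffected by past allocations. A scheme follows one sample path and sees the marginal costs of the resources each user holds and of one more. Let $M=\min\{K,N^{1/3}\}$. For $M\ge8$ and $\epsilon\le1/24$, we show that every scheme converging to $\epsilon$-optimal allocations makes $\Omega(KM/\epsilon)$ expected transfers on some finite-state regenerative system. We also give a scheme that makes $O(KM\epsilon^{-4}\ln^4(NK/\epsilon))$, so the exponent $1/3$ is exact in this model. The factor $M$ disappears if the sample costs are themselves convex or if all marginal costs are observed.**

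***Index Terms*—Convergence, lower bounds, ordinal optimization, resource allocation, upcrossing inequalities.**

## I. Introduction

Cassandras, Dai, and Panayiotou [1] proposed an algorithm that improves the allocation of a running system by comparing estimated marginal costs and moving one resource at a time. In [2], they proved almost sure convergence under a variance condition, and an exponential rate for regenerative systems. Such rates cannot be uniform in elapsed time, because a slowly mixing system can imitate another for arbitrarily long. One may still hope for a uniform bound on the number of *transfers*, that is, moves of one resource between two users. This note determines how good such a bound can be.

After removing the one resource that each user must keep in [2], the problem is

$$(\mathrm{RA})\qquad \min\sum_{i=1}^N L_i(n_i)\quad\text{over } \boldsymbol s=[n_1,\dots,n_N],\quad n_i\in\{0,\dots,K\},\quad \sum_i n_i=K,$$

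where $N\ge2$ and each $L_i$ is strictly convex. An allocation is *$\epsilon$-optimal* if no single transfer lowers its cost by more than $\epsilon$. Throughout,

$$M=\min\{K,N^{1/3}\},\qquad \Lambda=\epsilon^{-1}\ln(NK/\epsilon),$$

and constants in $O(\cdot)$ are absolute.

With known costs, $K$ transfers suffice. We consider instead a scheme that follows one bounded stationary ergodic sample path and sees the first $n_i+1$ marginal costs of each user $i$. For fixed small $\epsilon$ and $M\ge8$, we show that the best worst-case expected number of transfers is $KM$, up to logarithmic factors. The lower bound uses only finite-state regenerative systems and allows unlimited memory and time. It applies in particular to schemes that see two marginal costs per user, as in [1] and [2]. The matching scheme does use the additional observations.

The closest earlier results are the upcrossing inequalities for ergodic averages of Bishop [3] and their refinements [4]–[6]. Applied to each marginal cost separately, they give a bound proportional to $NK$. Lower bounds on regret in resource allocation [7] and on simulation effort in convex discrete optimization [8] concern independent samples. Work on switching costs [9], [10] concerns regret over a finite horizon. We know of no earlier lower bound for the present problem that grows as a power of $N$.

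We borrow three devices: misleading a consistent procedure on successive time scales, as in [11]; comparing ergodic averages with a dyadic martingale, as in [5]; and exponential perturbations, as in [12].

Section II contains the model and the lower bound. Section III gives the matching scheme and shows that the cube root requires both partial observation and nonconvex sample costs.

## II. Lower Bound for On-Line Allocation Schemes

A *unit* is a pair $u=(i,n)$ with $1\le i\le N$ and $1\le n\le K$. Under an allocation $\boldsymbol s$, it is *held* if $n\le n_i$ and *visible* if $n\le n_i+1$. For a vector $x$ indexed by units, set

$$\delta(\boldsymbol s,x)=\max_{i:\,n_i\ge1}x(i,n_i)-\min_{j:\,n_j<K}x(j,n_j+1).\tag{1}$$

A *system* is a random sequence $X_1,X_2,\dots$ in $[0,1]^{NK}$ with mean $\mu(i,n)=L_i(n)-L_i(n-1)$. It does not depend on the allocations used. Our assumptions are as follows.

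- *A1:* For every $i$, $\mu(i,n)$ is strictly increasing in $n$.
- *A2:* The sequence $\{X_t\}$ is stationary and ergodic.

Under A1, $\boldsymbol s$ is $\epsilon$-optimal exactly when $\delta(\boldsymbol s,\mu)\le\epsilon$.

A *scheme* chooses $\boldsymbol s_t$ from its past observations and private randomness, and then observes $X_t(u)$ for the visible units $u$. Its total number of transfers is

$$R=\tfrac12\sum_{t\ge1}\|\boldsymbol s_{t+1}-\boldsymbol s_t\|_1 .$$

The model describes on-line operation, so independent replications are not available.

A system is *Markov* if it is a function of a stationary, irreducible, aperiodic, finite Markov chain. It is *regular* if, in addition, A1 holds and the numbers $\mu(u)$ are distinct. A regular system is bounded, has no ties, and is regenerative with exponential cycle tails. It is thus of the kind treated in [2, Sec. III]. A scheme is *$\epsilon$-convergent* if $P[\delta(\boldsymbol s_t,\mu)\le\epsilon]\to1$ on every regular system.

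### A. Properties of Convergent Schemes

We first restrict where such a scheme can come to rest, even on a system that violates A1.

**Lemma 2.1:** Run an $\epsilon$-convergent scheme on a Markov system with values in $[0,3/4]$ and distinct means. Suppose that $\delta(\boldsymbol s,\mu)>\epsilon$ and that each user's means increase along the units visible under $\boldsymbol s$. Then $P[\boldsymbol s_t=\boldsymbol s\text{ for all large }t]=0$.

*Proof:* Suppose that for some $T$ the event $[\boldsymbol s_t=\boldsymbol s,\ t\ge T]$ has probability $p>0$. Take distinct numbers $z(u)\in(3/4,1]$, increasing in $n$. Mark each time independently with probability $\eta$. Let $X'_t(u)=X_t(u)$ if $t$ is marked or $u$ is visible under $\boldsymbol s$, and let $X'_t(u)=z(u)$ otherwise.

For small $\eta>0$, the system $X'$ is regular. Its visible means are unchanged, so $\boldsymbol s$ is not $\epsilon$-optimal for it. If all times up to $T$ are marked and the run on $X$ stays at $\boldsymbol s$ from $T$ on, then the runs on $X$ and $X'$ coincide. The run on $X'$ therefore stays at $\boldsymbol s$ with probability at least $p\eta^T$, contradicting $\epsilon$-convergence. ∎

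The idea of the construction is to make $b$ different users appear best in turn. Following them costs about $Kb$ transfers. By Lemma 2.1, the scheme can decline to follow only if it sees a violation of convexity. We hide each violation at depth about $K/b$ in one of about $N/b$ users, so finding one costs about $KN/b^2$. The two costs balance at $b=N^{1/3}$.

Assume $M\ge8$ and $\epsilon\le1/24$, and put

$$b=2\lfloor M/8\rfloor,\quad d=\Big\lfloor \frac K{4b}\Big\rfloor,\quad G=19b^2,\quad H=\Big\lfloor \frac1{24\epsilon}\Big\rfloor,\quad a_\rho=\tfrac14-4\epsilon(\rho-1).$$

Then $b\ge M/8$, $d\ge K/(8b)$, and $bG\le N$. Fix $b$ disjoint groups of $G$ users. Fix also distinct numbers $\kappa(u)\in[0,\epsilon/2]$, increasing in $n$.

There are $H$ *rounds*. Each round has the following variables, all independent:

- for each group $q$, a uniformly chosen ordered *pair* $(\alpha_q,\beta_q)$ of distinct members;
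- for each group $q$, a *type*, which is *open* or *masked* with equal probability;
- a *coin*, which shows *stop* with probability $12\epsilon$ and *pass* otherwise.

List these as $\omega=(\omega_1,\dots,\omega_h)$, round by round. Within a round, the order is pair 1, type 1, …, pair $b$, type $b$, coin. From the variables of round $\rho$, define

$$y_\rho(i,n)=\begin{cases}a_\rho+2\epsilon& \text{if } i=\beta_q\text{ for some }q\\ a_\rho-4\epsilon& \text{if } i=\alpha_q,\ q\text{ is open, and }n\le d\\ a_\rho-4\epsilon& \text{if } i=\alpha_q,\ q\text{ is masked, and }n>d\\ a_\rho&\text{otherwise.}\end{cases}\tag{2}$$

If $\rho$ is the first round whose coin shows stop, set

$$\Phi(\omega)=\kappa+a_{\rho+1}+\frac{y_\rho-a_{\rho+1}}{12\epsilon}.\tag{3}$$

If all coins show pass, set $\Phi(\omega)=\kappa+a_{H+1}$. This function has three properties.

P1) $0\le\Phi\le3/4$, since $0\le y_\rho-a_{\rho+1}\le6\epsilon$.

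P2) If the coins before round $\rho$ show pass, the mean of $\Phi$ given all variables preceding the coin of round $\rho$ is $\kappa+y_\rho$. This follows from (3) and $E[y_\rho]=a_\rho$ by backward induction on $\rho$. In particular, $E[\Phi]=\kappa+1/4$.

P3) If the coins of rounds $1,\dots,\rho$ show pass, then $\Phi$ does not depend on the pairs and types of round $\rho$.

Now draw $\omega(1)$ from the law of $\omega$. At each later time, independently redraw each component $\omega_j$ with probability $\pi_j\in(0,1)$. By P1) and P2), $X_t=\Phi(\omega(t))$ is a regular system. Below, pairs and types refer to their initial values.

Given times $t_1>\dots>t_h>t_{h+1}=1$, let $\mathcal G$ be the event that all coins initially show pass and no $\omega_j$ is redrawn by time $t_j$. When $\omega_j$ is the pair of group $q$ in some round, let $F_j$ be the event that at least one of the following holds:

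a) at least $K$ transfers occur between $t_{j+1}$ and $t_j$;

b) at time $t_j$, user $\alpha_q$ holds at least $3K/4$ resources;

c) at time $t_j$, user $\alpha_{q'}$ holds at least $d$ resources, for some masked group $q'<q$ of that round.

**Lemma 2.2:** For every $\epsilon$-convergent scheme, the $\pi_j$ and $t_j$ can be chosen so that $P[\mathcal G]\ge1/3$ and $P[\text{all }F_j\text{ occur}\mid\mathcal G]\ge5/6$.

*Proof:* Let $\eta=1/(18h)$. For $j=h,\dots,1$, we choose $t_j$ and then set $\pi_j=\eta/t_j$. If $\omega_j$ is not a pair, take $t_j=t_{j+1}+1$.

Suppose $\omega_j$ is the pair of group $q$ in round $\rho$. Let $X^j$ be the process obtained by holding $\omega_1,\dots,\omega_j$ at their initial values. Its law involves only the rates already chosen. Condition on any such values for which the earlier coins show pass. Then $X^j$ is a Markov system. By P2), its mean minus $\kappa$ equals $y_\rho$ on the groups before $q$, $a_\rho-2\epsilon$ on $\alpha_q$, $a_\rho+2\epsilon$ on $\beta_q$, and $a_\rho$ elsewhere. In particular, its means are distinct.

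Consider an allocation satisfying neither b) nor c). Since c) fails, the visible means increase. Since b) fails, the users other than $\alpha_q$ hold more than $K/4\ge bd$ units, and at most $bd$ of these have mean below $a_\rho$. Hence $\delta\ge2\epsilon-\epsilon/2>\epsilon$, and by Lemma 2.1 the scheme almost surely does not come to rest there.

So on $X^j$ the scheme either makes infinitely many transfers or comes to rest where b) or c) holds. There are finitely many initial values, so we can choose $t_j$ such that $F_j$ fails on $X^j$ with probability at most $\eta$ for each of them.

On $\mathcal G$, the processes $X$ and $X^j$ agree up to $t_j$, and so $P[\mathcal G\setminus F_j]\le\eta$. Also $P[\mathcal G]\ge(1-12\epsilon H)(1-h\eta)\ge1/3$. The conditional probability that some $F_j$ fails is therefore at most $3h\eta=1/6$. ∎

### B. Main Lower Bound

**Theorem 1:** There is an absolute constant $c>0$ such that, for $M\ge8$ and $0<\epsilon\le1/24$, every $\epsilon$-convergent scheme satisfies

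$$E[R]\ge c\,\frac{K\min\{K,N^{1/3}\}}{\epsilon}$$

on some regular system.

*Proof:* Use the system of Lemma 2.2 and fix a round $\rho$. Let $\tau$, $T_q$, and $\tau'$ be the times $t_j$ attached to its coin, its $q$th type, and its first pair, so that $\tau<T_q<\tau'$. Let $R_\rho$ count the transfers between $\tau$ and $\tau'$. These intervals are disjoint for different rounds.

Say that a user of group $q$ is *probed* if it holds at least $d$ resources at some time in $[\tau,T_q]$, and let $Y_q$ be the number of such users. The largest holdings of all users during $[\tau,\tau']$ sum to at most $K+R_\rho$. Thus

$$d\sum_qY_q\le K+R_\rho.\tag{4}$$

Let $D_q$ be the event that group $q$ is masked and $\alpha_q$ is probed. We claim that

$$P[D_q\mid\mathcal G]\le\frac{2E[Y_q\mid\mathcal G]}{G-1}.\tag{5}$$

To see this, condition on $\mathcal G$, on group $q$ being masked, on $\beta_q$, on the trajectories of all other components, and on the scheme's randomness. Then $\alpha_q$ is uniform over $G-1$ users. By P3), $X_t$ does not depend on $\alpha_q$ for $t\le\tau$. For $\tau<t\le T_q$, it depends on $\alpha_q$ only through the units $(\alpha_q,n)$ with $n>d$, which are invisible until $\alpha_q$ is probed.

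Consider the reference run in which $y_\rho(\alpha_q,\cdot)$ is replaced by $a_\rho$. Up to $T_q$, it does not depend on $\alpha_q$. Suppose it probes $v$ of the $G-1$ candidates. List these in order of probing, breaking ties by index, and append the other candidates. The position $U$ of $\alpha_q$ in this list is uniform.

The true run agrees with the reference run up to and including the time at which $\alpha_q$ is probed, or up to $T_q$ if it is not probed. Therefore $D_q$ has conditional probability $v/(G-1)$, and $Y_q\ge\min\{v,U\}$. Since $E[\min\{v,U\}]\ge v/2$, (5) follows.

Suppose now that $E[R_\rho\mid\mathcal G]\le Kb/16$. Since $b\ge2$, (4) and (5) give

$$P\Big[\bigcup_qD_q\,\Big|\,\mathcal G\Big]\le\frac{2\,(9Kb/16)}{(K/(8b))\,18b^2}=\frac12 .$$

By Lemma 2.2, with conditional probability at least $1/3$, no $D_q$ occurs and all $F_j$ do. On this event c) is excluded, so a) or b) holds for each group of the round.

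Take the groups two at a time: $(1,2),(3,4),\dots$. If a) holds for either of the two, it supplies $K$ transfers. Otherwise two different users hold at least $3K/4$ resources in succession, which requires $K/2$ transfers. The time intervals involved are disjoint, so $R_\rho\ge Kb/4$. This gives $E[R_\rho\mid\mathcal G]\ge Kb/12$, a contradiction.

Thus every round has $E[R_\rho\mid\mathcal G]>Kb/16$, and $E[R]\ge HKb/48$. Finally, $H\ge1/(48\epsilon)$ and $b\ge M/8$. ∎

A scheme that converges in probability to the exact optimum on all regular systems is $\epsilon$-convergent for every $\epsilon$. For $M\ge8$, its expected number of transfers is therefore unbounded over regular systems, whatever estimation periods it uses.

## III. Convergence of an Ordinal Scheme with Few Transfers

Let $0<\epsilon\le1/2$. Like the algorithm of [1], our scheme exchanges one resource at a time on the basis of comparisons between fresh estimates. It has three further ingredients.

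*Estimation periods.* Let $Q_0=\{0\}$. For $j\ge0$, a fair coin places an integer interval $Q_j'$ of length $2^j$ immediately to the left or right of $Q_j$, and $Q_{j+1}=Q_j\cup Q_j'$. The intervals placed on the right partition the positive integers and serve as estimation periods.

Let $W_k$ be the average of $X_t$ over the $k$th period. It is defined for all units, although the scheme sees only the visible ones. A period of length $2^j$ ends before time $2^{j+1}$, so A2 and the ergodic theorem give $W_k\to\mu$ almost surely.

*Offsets.* Let $\sigma=\epsilon/(2\ln(2N))$. Draw independent exponential variables $\xi_1,\dots,\xi_N$ of mean $\sigma$, conditioned on all being at most $\epsilon/2$. The conditioning event has probability at least $1/2$. Set $x_k(i,n)=W_k(i,n)-\xi_i$.

*Gates.* In this section $b=\lceil M\rceil$, so either $b^3\ge N$ or $b=K$. Put

$$m_1=2b^2,\qquad m_2=2b,\qquad g_l=\lceil 2K/m_l\rceil\quad(l=1,2).$$

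A user needs a *permit* for gate $l$ to acquire its $g_l$th resource by an exchange. Permits are never revoked. The initial allocation is arbitrary, and users that start with at least $g_l$ resources have that permit. Define

$$\psi_{i,l}(k)=\max_{n\le g_l}W_k(i,n)-W_k(i,g_l),$$

which is observable whenever $n_i\ge g_l-1$.

At the end of period $k$, unless an audit is in progress, let $i^*$ and $j^*$ attain the maximum and minimum in $\delta(\boldsymbol s,x_k)$. Apply the first of the following rules that fits.

1. If $\delta(\boldsymbol s,x_k)\le\epsilon/2$ or $i^*=j^*$, do nothing.
2. If $n_{j^*}+1=g_l$ for a gate $l$ whose permit $j^*$ lacks, then $j^*$ makes a *request* at the first such gate. With probability $1/(b+1)$, grant the permit. Otherwise *audit* a uniformly chosen user $i$: lend it enough resources to hold at least $g_l-1$, wait for the first $k'>k$ with $\psi_{i,l}(k')=0$, and then restore the allocation.
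3. Move one resource from $i^*$ to $j^*$. We call this an *exchange*.

### A. Properties of the Estimates

The first lemma is a fluctuation inequality of the type in [3]–[6], in the form we need.

**Lemma 3.1:** Let $\{\phi_a\}$ be finitely many affine functions, each varying by at most 2 on $[0,1]^{NK}$, and let $0<\theta\le1$. Call $a$ *admissible* at step $k$ if $\phi_a(W_k)<\min_{a'}\phi_{a'}(W_k)+\theta$. Let $Z$ be the supremum over $k$ of the least number of changes in a sequence of admissible indices for steps $1,\dots,k$. Under A2,

$$P[Z>28\ell/\theta]\le2^{-\ell},\qquad \ell=0,1,\dots.\tag{6}$$

*Proof:* Extend $X$ to a two-sided stationary sequence. Fix $h$ and condition on the word formed by $X$ on $Q_h$. By stationarity, this word is independent of the coins. Hence $Q_h,\dots,Q_0$ is a uniform random descent in the tree obtained by repeatedly halving $Q_h$.

Write $\bar X_Q$ for the average over a node $Q$. Give the root a minimizing index. A child keeps its parent's index if that index is admissible for the child's average, and otherwise takes a minimizer. Let $V(Q)$ be the value of the selected function at $\bar X_Q$. All values of $V$ lie in an interval of length 3.

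A parent's average is the mean of its children's averages, and each change of index gains at least $\theta$. So in each step of the descent, the expected decrease of $V$ is at least $\theta$ times the probability of a change.

Let $\zeta_j\le2$ count the children of $Q_{j+1}$ whose index differs from their parent's. It follows that, from any node, the remaining $\zeta_j$ have expected sum at most $6/\theta$. Put $S=\sum_{j<h}\zeta_j$. Stopping when the partial sum first exceeds $v\ge0$ and applying Markov's inequality gives

$$P[S>v+2+12/\theta]\le\tfrac12P[S>v].$$

Hence $P[S>14\ell/\theta]\le2^{-\ell}$.

The walk in the tree that visits the estimation periods in order uses each edge at most twice, and only edges from some $Q_{j+1}$ to its children. Their indices therefore change at most $2S$ times. Let $h\to\infty$. ∎

In particular, $E[Z]\le56/\theta$. If $Z^*$ is the maximum of $J$ such variables and $0\le Y\le B$ is any random variable, with $B\ge1$, then

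$$E[YZ^*]\le\frac{28}\theta\big(\lceil\log_2(JB)\rceil E[Y]+2\big).\tag{7}$$

This follows from (6) and $YZ^*\le zY+B(Z^*-z)^+$ with $z=28\lceil\log_2(JB)\rceil/\theta$.

Next, fix integers $1\le g\le K$ and $m\ge1$. Call user $j$ a *contender* if, at some step $k$, fewer than $m$ users $i$ satisfy $x_k(i,g)\le x_k(j,g)-\sigma$. Let $\mathcal C(g,m)$ be the set of contenders.

**Lemma 3.2:** Under A2, $E|\mathcal C(g,m)|=O(m/\sigma)$.

*Proof:* At the cost of a factor 2, we may take the offsets to be unconditioned. Put each user in a set $\mathcal A$ independently with probability $1/m$. Let $E_j$ be the event that $j\in\mathcal A$ and, at some step, $x_k(j,g)<x_k(i,g)+\sigma$ for all other $i\in\mathcal A$. Then

$$P[E_j]\ge\frac1m\Big(1-\frac1m\Big)^{m-1}P[j\in\mathcal C]\ge\frac{P[j\in\mathcal C]}{em}.$$

Given $j\in\mathcal A$ and everything except $\xi_j$, the event $E_j$ has the form $[\xi_j>z]$. The exponential law gives $P[\xi_j>z+2\sigma]\ge e^{-2}P[\xi_j>z]$.

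If $\xi_j>z+2\sigma$, then at some step $j$ is the only admissible index for the functions $W\mapsto W(i,g)-\xi_i$, $i\in\mathcal A$, with $\theta=\sigma$. At most $1+Z$ users have this property. Summing over $j$ gives $E|\mathcal C|\le e^3m(1+56/\sigma)$ for unconditioned offsets. ∎

Let $\mathcal T$ be the set of units ever held outside audits, and let $R_0$ be the number of exchanges.

**Lemma 3.3:** Under A2, $E[R_0]=O(\epsilon^{-1}\Lambda\,E|\mathcal T|)$. This remains true if rule 2 is deleted or some steps are skipped.

*Proof:* An exchange at step $k$ releases a unit $u$ and acquires a unit $u'$ with $x_k(u)-x_k(u')>\epsilon/2$. Sum this over the first $v$ exchanges, and match each acquisition with the next release of the same unit. At most $K$ releases, and equally many acquisitions, are unmatched. Together they contribute at most $2K$.

In a matched pair the offsets cancel. Its contribution is at most $\epsilon/4$, plus $\epsilon/8$ for each interval $[\ell\epsilon/8,(\ell+1)\epsilon/8]$ that $W_k(u)$ crosses upward while $u$ is held. There are at most $8/\epsilon$ such intervals in $[0,1]$.

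The upcrossings of one interval by one unit are bounded by the variable $Z$ for two functions, $W(u)$ and the constant midpoint, with $\theta=\epsilon/16$. Let $Z^*$ be the maximum of these at most $8NK/\epsilon$ variables. Then

$$v\epsilon/4\le2K+|\mathcal T|Z^*$$

for every finite $v\le R_0$. Apply (7), using $K\le|\mathcal T|\le NK$. ∎

### B. Main Convergence Result

It remains to show that the gates keep $\mathcal T$ small.

**Theorem 2:** Suppose A1 and A2 hold and $0<\epsilon\le1/2$. The scheme above almost surely comes to rest at an $\epsilon$-optimal allocation, and

$$E[R]=O\big(K\min\{K,N^{1/3}\}\,\Lambda^4\big).$$

*Proof:* Fix a gate and omit its index. Let $A$ be the number of users that ever have its permit, and write $\mathcal C=\mathcal C(g,m)$. At most $K/g\le m/2$ permits exist initially, and at most $|\mathcal C|$ go to contenders. We bound the others through the audits.

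Call step $k'$ a *clearing* of user $i$ if it is the first zero of $\psi_i$ after some step at which $\psi_i\ge\sigma$. Since $W_k\to\mu$, A1 implies that $\psi_i(k)=0$ for all large $k$. In particular, every audit ends.

Apply Lemma 3.1 with $\theta=\sigma/2$ to the functions $W(i,g)-W(i,n)$, $n\le g$, together with the constant $-\sigma/2$. That constant is the only admissible choice when $\psi_i=0$, and is inadmissible when $\psi_i\ge\sigma$. Each clearing thus forces a change. By (7) and Lemma 3.2, the total number $\Gamma$ of clearings of contenders satisfies

$$E[\Gamma]=O\big(m\sigma^{-2}\ln(2N)\big)=O(m\epsilon\Lambda^3).\tag{8}$$

Suppose a user $j\notin\mathcal C$ makes a request at step $k$. The $m$ users with the smallest values $x_k(i,g)$ are contenders, and each satisfies $x_k(i,g)\le x_k(j,g)-\sigma$. At least $m/2$ of them have $n_i<g$. Since $j=j^*$, each of those satisfies

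$$x_k(i,n_i+1)\ge x_k(j,g)\ge x_k(i,g)+\sigma,$$

and hence $\psi_i(k)\ge\sigma$. If $b=K$, then $g=1$ and $\psi_i\equiv0$, so no such request occurs. In counting these requests we may therefore assume $b^3\ge N$.

Condition on $X$, the periods, and the offsets. This fixes $\mathcal C$ and all clearings, while the random choices in rule 2 remain fresh. Order $m/2$ of the users just found by their next clearing. An audit of the $\ell$th one lasts through at least $\ell$ clearings of contenders. The expected number of clearings covered as a result of this request is thus at least

$$\frac b{b+1}\cdot\frac1N\sum_{\ell=1}^{m/2}\ell\ \ge\ \frac b{b+1}\cdot\frac{m^2}{8N}.$$

Audits do not overlap, so together they cover at most $\Gamma$ clearings. Each request is granted with probability $1/(b+1)$. The expected number of permits granted to noncontenders is therefore at most

$$\frac{8N}{bm^2}E[\Gamma]\le2E[\Gamma],$$

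where we used $m\ge2b$. With (8) and Lemma 3.2, this gives

$$E[A_l]=O(m_l\epsilon\Lambda^3),\qquad l=1,2.\tag{9}$$

The expected number of audits at gate $l$ is at most $bE[A_l]$, and each uses at most $2(g_l-1)\le4K/m_l$ transfers. Audits thus contribute $O(Kb\epsilon\Lambda^3)$ expected transfers.

For the exchanges, note that $N(g_1-1)\le Kb$ both when $b^3\ge N$ and when $b=K$. Hence

$$|\mathcal T|\le N(g_1-1)+A_1(g_2-1)+A_2K\le Kb+A_1K/b+A_2K .$$

By (9), $E|\mathcal T|=O(Kb\epsilon\Lambda^3)$, and Lemma 3.3 gives $E[R_0]=O(Kb\Lambda^4)$. Since $b\le2M$, the bound on $E[R]$ follows.

The expected number of requests is at most $2N(b+1)$. So, almost surely, only rule 1 applies from some step on, at a fixed allocation $\boldsymbol s$. For large $k$, the estimates increase in $n$, and $i^*=j^*$ then implies $\delta(\boldsymbol s,x_k)\le0$. Thus $\delta(\boldsymbol s,x_k)\le\epsilon/2$ for all large $k$. Letting $k\to\infty$ and removing the offsets gives $\delta(\boldsymbol s,\mu)\le\epsilon$. ∎

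The last result identifies the source of the factor $M$.

**Theorem 3:** Suppose A1 and A2 hold and $0<\epsilon\le1/2$. Suppose also that either i) $X_t(i,n)$ is almost surely nondecreasing in $n$, or ii) all units are observed at all times. Delete rule 2, and skip every step at which some $W_k(i,\cdot)$ fails to be nondecreasing. The resulting scheme almost surely comes to rest at an $\epsilon$-optimal allocation, and $E[R]=O(K\Lambda^3)$. In case i), no step is skipped and only two marginal costs per user are read.

*Proof:* Suppose user $j$ acquires its $n$th resource at step $k$. By monotonicity and the choice of $j^*$, every user with $x_k(i,n)<x_k(j,n)$ holds at least $n$ resources. There are at most $K/n$ such users, so $j\in\mathcal C(n,\lfloor K/n\rfloor+1)$. Lemma 3.2 gives

$$E|\mathcal T|\le K+\sum_{n=1}^KO\Big(\frac K{n\sigma}\Big)=O(K\epsilon\Lambda^2),$$

and Lemma 3.3 gives the bound. By A1, only finitely many steps are skipped, so convergence follows as in Theorem 2. ∎

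Two gaps remain. Theorems 1 and 2 differ in logarithmic factors and in the power of $\epsilon$. In addition, the audits read more than the two marginal costs per user of [1] and [2]. For schemes limited to those two, Theorem 1 still applies, but under A1 and A2 alone our upper bound is only $O(NK\Lambda/\epsilon)$, obtained by deleting rule 2 and applying Lemma 3.3.

## References

[1] C. G. Cassandras, L. Dai, and C. G. Panayiotou, "Ordinal optimization for a class of deterministic and stochastic discrete resource allocation problems," *IEEE Trans. Automat. Contr.*, vol. 43, no. 7, pp. 881–900, 1998.

[2] L. Dai, C. G. Cassandras, and C. G. Panayiotou, "On the convergence rate of ordinal optimization for a class of stochastic discrete resource allocation problems," *IEEE Trans. Automat. Contr.*, vol. 45, 2000.

[3] E. Bishop, "An upcrossing inequality with applications," *Michigan Math. J.*, vol. 13, pp. 1–13, 1966.

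[4] S. Kalikow and B. Weiss, "Fluctuations of ergodic averages," *Illinois J. Math.*, vol. 43, pp. 480–488, 1999.

[5] R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl, "Oscillation in ergodic theory," *Ergodic Theory Dynam. Systems*, vol. 18, pp. 889–935, 1998.

[6] M. Hochman, "Upcrossing inequalities for stationary sequences and applications," *Ann. Probab.*, vol. 37, pp. 2135–2149, 2009.

[7] X. Fontaine, S. Mannor, and V. Perchet, "An adaptive stochastic optimization algorithm for resource allocation," arXiv:1902.04376, 2019.

[8] H. Zhang, Z. Zheng, and J. Lavaei, "Gradient-based algorithms for convex discrete optimization via simulation," arXiv:2010.16250, 2020.

[9] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," arXiv:1803.01548, 2018.

[10] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," arXiv:1310.2997, 2013.

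[11] D. S. Ornstein and B. Weiss, "How sampling reveals a process," *Ann. Probab.*, vol. 18, pp. 905–930, 1990.

[12] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, pp. 291–307, 2005.
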